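# Memory limits in the estimation of nonlinear systems with state-driven parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving horizon estimation (MHE) with a fixed horizon can bound the error by the accumulated disturbances during arbitrarily long unobservable phases, provided that the states are detectable and the parameter dynamics are nonexpansive and independent of the states. We show that once a state drives the parameters, this guarantee can be lost for every deterministic finite-memory estimator, although full information estimation retains it.

We consider trajectories in a bounded region and estimators of size $S=N+m$, which keep $N$ raw samples and $m$ further bits. Under a marginal detectability condition, MHE achieves an error gain $\exp(O(\lceil T/N\rceil))$ over $T$ steps. We construct a ten-dimensional Lipschitz (nonsmooth) system on which every such estimator has a worst-case gain $\exp(\Omega(T/S))$, until the error is comparable to the region. A bounded gain thus requires a size linear in $T$.

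For marginally detectable Lipschitz systems of dimension $n$ with additive disturbances in every equation, MHE with a tabulated arrival cost achieves a bounded gain with size $T^{n/(n+1)}$, up to logarithms. For every even $n\ge6$, some of these systems require a size of order $T^{(n-4)/(n+4)}$. Finally, under exponential detectability with rate $\eta$, the usual MHE horizon of order $1/(1-\eta)$ is, in the worst case, the smallest order of size at which any deterministic estimator is practically stable.

**Keywords:** Moving horizon estimation, parameter estimation, detectability, fundamental limits.

## 1. Introduction

Parameters such as temperatures or degrees of wear change during operation, and they may be unobservable for long periods. During such a period, one can at best hope for an estimation error proportional to the accumulated disturbances. Moreover, heat and wear are caused by the motion of the plant, so these parameters are driven by the unknown state. We ask how much of the past an estimator must store in this situation.

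Full information estimation (FIE) fits a trajectory to all past data. Moving horizon estimation (MHE) keeps the last $N$ samples and summarizes the rest in a prior or arrival cost (Rao et al., 2003). Under exponential incremental input/output-to-state stability (i-IOSS), a sufficiently long horizon preserves the robust stability of FIE (Allan and Rawlings, 2021; Knüfer and Müller, 2023; Hu, 2024). For a decay rate $\eta$, a horizon of order $1/(1-\eta)$ suffices (Schiller et al., 2023). These arguments lose a constant factor per horizon and recover it from the decay, which is unavailable for unobservable parameters.

For constant parameters, Schiller and Müller (2023) and Muntwiler et al. (2023) address this difficulty through the choice of the parameter prior. Our starting point is the work of Schiller and Müller (2024) on time-varying parameters. They assume i-IOSS states and parameter dynamics with an incremental bounded-energy bounded-state property. While the parameters are unobservable, their prior is propagated by the nominal dynamics. The error is then bounded by the accumulated disturbances, with a horizon that is independent of the duration of the unobservable phase. Their parameter dynamics, however, do not depend on the state.

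Lower bounds on memory have mostly been studied in statistics and computer science; see the survey by Berg et al. (2023). Our proofs borrow from the index problem of one-way communication (Kremer et al., 1999) and from the hide-and-seek problem of Shamir (2014). Recent lower bounds for linear filtering (Andersson and Yehudayoff, 2025; Ran-Milo et al., 2026) rely on systems of large or infinite order. Data-rate theorems (Liberzon and Mitra, 2018) restrict a communication channel. Here, the system has a fixed dimension, its model is known, and the estimator receives every sample exactly.

We consider all deterministic estimators that keep $N$ samples and $m$ further bits, and call $S=N+m$ their size. For trajectories in a bounded region, we obtain three results.

1. If the system is marginally detectable, then FIE has a bounded error gain, and the gain of MHE grows at an exponential rate of order at most $1/N$. There is a fixed Lipschitz system on which every estimator suffers a rate of order at least $1/S$, until the error saturates. This system satisfies the hypotheses of Schiller and Müller (2024), except that one parameter integrates the state.
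2. If a marginally detectable Lipschitz system of dimension $n$ has additive disturbances in every equation, a tabulated arrival cost improves the rate to $S^{-1-1/n}$, up to logarithms. For even $n\ge 6$, no estimator can improve on $S^{-1-8/(n-4)}$ for all such systems.
3. For exponentially detectable systems, a size of order $1/(1-\eta)$ is necessary in the worst case, even for practical stability with a fixed offset.

The upper bound in the first item follows from standard arguments. The main contribution is the lower bounds, which are independent of any cost function or estimator architecture.

*Notation.* We write $|\cdot|$ for the maximum norm and $\#A$ for the cardinality of a set $A$. The unit cube is $[-1,1]^n$, and $\mathbf 1$ is the vector of ones. Maxima of vectors are componentwise, and $(a)_+=\max\{a,0\}$. The symbol $\Delta$ denotes the difference of a quantity between two trajectories with the same input.

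## 2. Problem setup

We study discrete-time systems

$$
\begin{aligned}
x_{t+1}&=f(x_t,z_t,u_t,w_t),\\
z_{t+1}&=g(x_t,z_t,u_t,w_t),\\
y_t&=h(x_t,z_t,u_t,w_t),
\end{aligned}\tag{1}
$$

where $f,g,h$ are continuous. Here $x$ is the state, $z$ the parameter, $u\in\mathbb U$ a known input, $w\in\mathbb R^{n_w}$ an unknown disturbance, and $y$ the output. The new feature compared to Schiller and Müller (2024) is the argument $x_t$ of $g$.

Let $\xi=(x,z)\in\mathbb R^n$, and let the initial guess be the origin. A trajectory on $[0,t]$ is *admissible* if $u_j\in\mathbb U$ and $|\xi_j|\le1$ throughout. Some such bound is needed because finitely many bits cannot locate a point in an unbounded set.

**Definition 1 (Estimator).** Let $N,m\ge1$ be integers, and let $D_t=\{(u_j,y_j)\}_{j=(t-N)_+}^{t-1}$ be the data window. An *$(N,m)$-estimator* consists of a fixed $\sigma_0\in\{0,1\}^m$ and arbitrary maps

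$$
\hat\xi_t=\Xi_t(\sigma_t,D_t),\qquad \sigma_{t+1}=\Psi_t(\sigma_t,D_t)\in\{0,1\}^m. \tag{2}
$$

Its *size* is $S=N+m$, its *configuration* is $(\sigma_t,D_t)$, and its error is $e_t=|\hat\xi_t-\xi_t|$.

**Remark 2.** This covers MHE with any cost function and any prior or arrival cost that is stored in $m$ bits. It also covers every deterministic observer or filter implemented with a finite word length. The window is stored exactly, and computation is unrestricted. The register $\sigma_t$ must be restricted in some way, since one real number can encode the entire history.

**Definition 3 (Gain).** Let $\delta\in(0,1]$. An estimator has *gain $G$ on $[0,T]$ at resolution $\delta$* if

$$
e_t\le G(\delta+E_t),\qquad E_t:=|\xi_0|+\sum_{j=0}^{t-1}|w_j|, \tag{3}
$$

for all $t\le T$ and all admissible trajectories on $[0,t]$.

Apart from $\delta$, which allows for rounding, (3) is the type of bound that Schiller and Müller (2024) obtain for an unobservable phase of length $T$. In their setting, neither $G$ nor $N$ depends on $T$. The maps in (2) may depend on $T$ and $\delta$.

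## 3. Detectability concepts

**Definition 4 (Detectability).** Let $K\ge1$ and $\eta\in(0,1]$. System (1) is *$(K,\eta)$-detectable* if any two trajectories with the same input satisfy, for all $t\geq 0$,

$$
|\Delta\xi_t|\le K\Big(\eta^t|\Delta\xi_0|+\sum_{j=0}^{t-1}\eta^{t-j-1}\big(|\Delta w_j|+|\Delta y_j|\big)\Big). \tag{4}
$$

If $\eta=1$, we call the system *marginally detectable*.

For $\eta<1$, this is exponential i-IOSS of the joint state $\xi$. For $\eta=1$, it permits parameters that are never observable.

Condition (4) is necessary in the sense of Allan et al. (2021). Suppose an estimator accepts guesses of $\xi_0$, $w$ and $y$, and its error is bounded by the right-hand side of (4), evaluated at the deviations from these guesses. Given one trajectory as its guess, it must reproduce that trajectory. Comparison with a second trajectory then yields (4).

We also consider the following common special case.

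**Assumption 5 (Additive disturbances).** The system has the form $\xi_{t+1}=F(\xi_t,u_t)+w^\xi_t$, $y_t=H(\xi_t,u_t)+w^y_t$, with $w=(w^\xi,w^y)$. The maps $F$ and $H$ are $L$-Lipschitz in $\xi$, uniformly in $u$.

## 4. Moving horizon estimation

### 4.1 Design

Both schemes below renew a prior $\bar\xi_s$ at certain times $s$. We set $\hat\xi_0=\bar\xi_0=0$. For $s>0$, we project $\hat\xi_s$ onto the unit cube and round it to a grid with $\lceil1/\delta\rceil$ points per axis. Then $|\bar\xi_s-\xi_s|\le e_s+\delta$ on admissible trajectories.

*Scheme I (point prior).* The prior is renewed at multiples $s$ of $N$. For $s<t\le s+N$, the estimate is the endpoint of a trajectory $(\chi,\hat w,\hat y)$ of (1) on $[s,t]$ that minimizes

$$
\eta^{t-s}|\chi_s-\bar\xi_s|+\sum_{j=s}^{t-1}\eta^{t-j-1}\big(|\hat w_j|+|\hat y_j-y_j|\big). \tag{5}
$$

This is an $(N,m)$-estimator with $m=n\lceil\log_2(2/\delta)\rceil$.

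*Scheme II (tabulated arrival cost).* Let Assumption 5 hold, and let $B=\lceil N^{1/n}\rceil$. The prior is renewed only at multiples $s$ of $BN$. In between, we propagate the arrival cost on a lattice, in the spirit of dynamic programming and max-plus filters (Larson and Peschon, 1966; Fleming and McEneaney, 2000). Define

$$
\omega_j(a,a')=\max\{|a'-F(a,u_j)|,\ |y_j-H(a,u_j)|\}.
$$

We use the levels $\lambda=\delta,2\delta,\dots,2^{\lceil\log_2(1/\delta)\rceil}\delta$. For each level, set $\epsilon=\lambda/(2B(L+2))$ and $\Pi_0(a)=|a-\bar\xi_s|$. For $0\le i<B$ and $s+iN<t\le s+(i+1)N$, let

$$
Z_t(a)=\min_{\chi:\ \chi_t=a}\ \Pi_i(\chi_{s+iN})+\sum_{j=s+iN}^{t-1}\omega_j(\chi_j,\chi_{j+1}). \tag{6}
$$

At the end of the block, we store the table

$$
\Pi_{i+1}(a)=\epsilon\big\lceil Z_{s+(i+1)N}(a)/\epsilon\big\rceil \tag{7}
$$

for those $a\in\epsilon\mathbb Z^n\cap[-2,2]^n$ at which this value is at most $\lambda$. Elsewhere, $\Pi_{i+1}=+\infty$.

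The estimate $\hat\xi_t$ minimizes $Z_t$ at the smallest level for which $\min Z_t\le\lambda$. If there is no such level, then $\hat\xi_t=0$. In both schemes, finite minima are attained by continuity and coercivity, and ties are broken by a fixed rule.

### 4.2 Stability analysis

**Theorem 6.** Let system (1) be $(K,\eta)$-detectable, and let $\delta\in(0,1]$.

(a) If $\eta=1$, Scheme I has gain $(4K)^{\lceil T/N\rceil}$ on $[0,T]$ at resolution $\delta$, for every $T$.

(b) If $\eta<1$ and $N\ge\ln(4K)/(1-\eta)$, then on admissible trajectories Scheme I satisfies

$$
e_t\le16K^2\Big(\delta+2^{-t/N}|\xi_0|+\sum_{j=0}^{t-1}2^{-(t-j)/N}|w_j|\Big). \tag{8}
$$

(c) If $\eta=1$ and Assumption 5 holds, Scheme II has gain $(15K)^{\lceil T/N^{1+1/n}\rceil}$ on $[0,T]$ at resolution $\delta$, for every $T$. It is an $(N,m)$-estimator with $m\le C_1N\log_2^2(2N/\delta)$, where $C_1$ depends only on $n,K,L$.

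*Proof.* The true trajectory is feasible in (5). Applying (4) to the optimal and the true trajectory, and then using optimality, gives

$$
e_t\le2K\Big(\eta^{t-s}(e_s+\delta)+\sum_{j=s}^{t-1}|w_j|\Big),\qquad s<t\le s+N. \tag{9}
$$

(a) Bound (3) holds at $t=0$ with $G=1$. If it holds up to time $s$ with $G\ge1$, then by (9) it holds up to time $s+N$ with gain $2K(G+1)\le4KG$.

(b) Here $2K\eta^N\le1/2$. Iterating (9) yields

$$
e_{iN}\le\delta+2^{-i}|\xi_0|+2K\sum_{j<iN}2^{-(i-1-\lfloor j/N\rfloor)}|w_j|.
$$

For $iN<t\le(i+1)N$, apply (9) once more and use $i\ge t/N-1$ to obtain (8).

(c) Every sequence $\chi$ on $[s,t]$ is a trajectory with the measured output and with disturbances of norm $\omega_j(\chi_j,\chi_{j+1})$. Let

$$
J(\chi)=|\chi_s-\bar\xi_s|+\sum_{j=s}^{t-1}\omega_j(\chi_j,\chi_{j+1}).
$$

By (4), any two sequences satisfy

$$
|\chi_t-\chi'_t|\le K\big(J(\chi)+J(\chi')\big). \tag{10}
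$$

Since (7) rounds upwards, every $a$ with $Z_t(a)\le\lambda$ is the endpoint of a sequence with $J\le\lambda$. By (10), the points of a table therefore lie within distance $2K\lambda$ of each other. Their number is at most $(4KB(L+2)+1)^n=O(N)$. Each entry takes $O(\log(2N/\delta))$ bits, and there are $O(\log(2/\delta))$ levels. This proves the bound on $m$.

Now suppose the true trajectory satisfies $J(\xi)\le\lambda/2$. Round it to the lattice at the times $s+N,s+2N,\dots$ before $t$. Each rounding increases $J$ by at most $(L+1)\epsilon$, and each use of (7) adds at most $\epsilon$. The total is at most $\lambda/2+B(L+2)\epsilon=\lambda$. Hence the rounded points are never discarded, and $\min Z_t\le\lambda$.

It follows that the selected level satisfies $\lambda=\delta$ or $\lambda<4J(\xi)$. Then (10) gives $e_t\le5K(\delta+J(\xi))$. If no level is selected, then $J(\xi)>1/2$ and $e_t\le1$, so the same bound holds.

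If (3) holds up to time $s$ with $G\ge1$, then $J(\xi)\le(G+1)(\delta+E_t)$. Thus (3) holds up to time $s+BN$ with gain $5K(G+2)\le15KG$. Since $BN\ge N^{1+1/n}$, the claim follows. ∎

For $N=T$, Scheme I is FIE, and its gain does not depend on $T$.

## 5. Limits for arbitrary estimators

### 5.1 Two example systems

In both systems, the input contains a mode $\mu$, a center $c\in[0,1]^d$, a radius $r\in[0,1]$ and an amplitude $a\in[0,1]^d$. These define the $1$-Lipschitz function

$$
\varphi(\zeta)=a-(|\zeta-c|-r)_+\mathbf 1,\qquad \zeta\in\mathbb R^d.
$$

It equals $a$ if $|\zeta-c|\le r$, and it is nonpositive if $|\zeta-c|\ge r+|a|$.

*System $\Sigma_1$.* Let $d=2$ and $z=(\theta,p,q,v)$ with $x,\theta,p,q,v\in\mathbb R^2$, so that $n=10$. There is a further input $\kappa\in[0,1]$. With $\psi(\theta)=(|\theta_1-c_1|,|\theta_2-c_2|)$, the dynamics are as follows.

| $\mu$ | $\theta^+$ | $p^+$ | $q^+$ | $v^+$ | $x^+$ | $y$ |
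|---|---|---|---|---|---|---|
| 1 | $\theta+x$ | $\max\{p,\varphi(\theta)\}$ | $0$ | $v$ | $0$ | $0$ |
| 2 | $\theta+x$ | $p$ | $\max\{q,\varphi(p)\}$ | $v$ | $0$ | $0$ |
| 3 | $\theta+x$ | $p$ | $q$ | $(1-\kappa)v+\kappa\psi(\theta)$ | $0$ | $(p,\ q-\kappa\psi(\theta))$ |
| 4 | $0$ | $0$ | $0$ | $0$ | $12v$ | $0$ |

Separate components of $w$ are added to $\theta^+$, $v^+$, $x^+$ and $y$.

*System $\Sigma_2$.* Let $d\ge2$ and $z=(\theta,p,q)$ with $\theta,p\in\mathbb R^d$ and $x,q\in\mathbb R$, so that $n=2d+2$. There is a further input $b\in[0,1]^d$. With $\varphi_1$ denoting the first component of $\varphi$, the dynamics are as follows.

| $\mu$ | $\theta^+$ | $p^+$ | $q^+$ | $x^+$ | $y$ |
|---|---|---|---|---|---|
| 1 | $\theta+xb$ | $\max\{p,\varphi(\theta)\}$ | $0$ | $0$ | $0$ |
| 2 | $\theta+xb$ | $p$ | $\max\{q,\varphi_1(p)\}$ | $0$ | $0$ |
| 3 | $\theta+xb$ | $0$ | $0$ | $q$ | $p$ |

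Separate components of $w$ are added to every equation, so that Assumption 5 holds.

Both systems have compact input sets and are piecewise affine and globally Lipschitz in $\xi$. Directly from the tables,

$$
|\Delta x^+|\le12|\Delta z|+|\Delta w|,\qquad |\Delta z^+|\le|\Delta z|+|\Delta x|+|\Delta w|. \tag{11}
$$

The first inequality shows that $x$ is i-IOSS with $z$ as an input. Without the term $|\Delta x|$, the second is the bounded-energy bounded-state assumption of Schiller and Müller (2024), with storage function $|\Delta z|$.

The mechanism is the same in both systems. Mode 1 writes into $p$ an address that depends on the unknown $\theta$. Mode 2 presents a long table, and $q$ retains the entry at that address. The address is measured only after the table has left the window. FIE can look the entry up, but a small register cannot hold the table.

### 5.2 Divergence analysis

In the following three lemmas, $c,r,a$ may take arbitrary nonnegative values, and the maps (2) are extended to such inputs in any way. The first two lemmas are proved in Appendices A and B.

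**Lemma 7.** System $\Sigma_1$ is $(62,1)$-detectable, and $\Sigma_2$ is $(4,1)$-detectable.

Fix an $(N,m)$-estimator and $\delta>0$. We call a set $\mathcal A\subset\mathbb R^n$ *ambiguous at time $t$* if there is a single configuration such that each point of $\mathcal A$ is reached at time $t$, together with this configuration, by a trajectory with $w\equiv0$ and $|\xi_0|\le\delta$. The input may differ from point to point. We use two immediate consequences.

- For a finite ambiguous set, one of these trajectories has an error $e_t$ of at least half the diameter of the set.
- If a common input produces the same output at all points of an ambiguous set, the image set is ambiguous at time $t+1$.

A set $\Theta\subset\mathbb R^d$ is called ambiguous if this holds for the points with $\theta\in\Theta$ and all other components zero. An *idle step* uses mode 2 with all other inputs zero.

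**Lemma 8.** Consider $\Sigma_1$ or $\Sigma_2$. Let $\rho>0$, let $k\ge1$ be an integer, and let $I\subset\mathbb Z_{\ge0}^d$ and $A\subset[0,\rho/k]^{\dim q}$ be finite and nonempty. Suppose $\Theta$ is ambiguous at time $t$ and is covered by the cubes $Q_i=\rho(i+[0,1)^d)$, $i\in I$. Then there exist

- a point $\pi\in[0,\rho]^d$,
- a set $\Theta'$ obtained from $\Theta$ by deleting its points in at most $9^{d+1}m$ of the cubes,
- a set $A'\subset A$ with $\#A'\ge(1-3m/k^d)\,\#A$,

such that the points with $\theta\in\Theta'$, $p=\pi$, $q\in A'$ and all other components zero form an ambiguous set at time $t+\#I+k^d+2N$. During these steps, $\theta$ is constant, all other states and $r,a$ are bounded by $\rho$, and $c$ lies in one of the cubes or in $[0,\rho]^d$.

The point of Lemma 8 is that the number of deleted cubes depends only on $m$ and $d$, and that the remaining values of $\theta$ and $q$ occur in every combination. Define

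$$
\nu=1\ \text{ for }\Sigma_1,\qquad \nu=1+\frac{4}{d-1}=\frac{n+4}{n-4}\ \text{ for }\Sigma_2 .
$$

**Lemma 9.** For each of $\Sigma_1,\Sigma_2$, there is a constant $C_0\ge1$, depending only on $n$, with the following property. For all $N,m$, there exist $\gamma\in[2,4]$ and an integer $1\le\tau\le C_0S^\nu$ such that, for every $(N,m)$-estimator, every $\delta>0$ and every integer $j\ge0$, some trajectory with $w\equiv0$ and $|\xi_0|\le\delta$ satisfies

$$
e_{j\tau}\ge\tfrac14\delta\gamma^j,\qquad |(\xi_t,c_t,r_t,a_t)|\le C_0\delta\gamma^{t/\tau}\quad\text{for }t\le j\tau. \tag{12}
$$

*Proof for $\Sigma_1$.* Set

$$
k=\lceil(729000\,m)^{1/2}\rceil,\quad \kappa=k^{-2},\quad \gamma=4\big(1-(1-\kappa)^{k^2}\big),\quad \tau=3k^2+2N+2 .
$$

Then $\gamma\in[2,4]$ and $\tau=O(S)$. Let $\Gamma(\ell,M)=(\ell/M)\{0,\dots,M-1\}^2$. We say that this grid is *occupied* if it has an ambiguous subset that omits at most a fraction $10^{-3}$ of its points.

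We claim that if $\Gamma(\ell,M)$ is occupied at time $t$ and $3k$ divides $M$, then $\Gamma(\gamma\ell,M/3)$ is occupied at time $t+\tau$.

Let $\Gamma'=\Gamma(\ell/3,M/3)$. Apply Lemma 8 with $\rho=\ell/k$, $I=\{0,\dots,k-1\}^2$ and $A=\kappa\Gamma'$. Each cube contains a fraction $k^{-2}$ of the grid, and $729m/k^2\le10^{-3}$. Hence $\Theta'$ omits at most $2\cdot10^{-3}M^2$ grid points, which we call holes. The set $A'$ omits at most a fraction $3m/k^2\le10^{-4}$ of $A$.

We next use the fold $\psi$ to reduce the number of holes. For $c\in\Gamma'+(\ell/3)\mathbf 1$ and $s\in\Gamma'$, both $c+s$ and $c-s$ belong to $\Gamma(\ell,M)$. The map $(c,s)\mapsto(c+s,c-s)$ is injective, so at most $4\cdot10^{-6}M^4$ pairs yield two holes. There are $M^2/9$ choices of $c$. For one of them, at most

$$
36\cdot10^{-6}M^2=3.24\cdot10^{-4}\,\#\Gamma'
$$

values of $s$ yield two holes. Fix this $c$, and let

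$$
\Gamma''=\{s\in\Gamma':\ \kappa s\in A',\ \ \{c+s,c-s\}\cap\Theta'\ne\emptyset\}.
$$

This set omits less than a fraction $10^{-3}$ of $\Gamma'$.

For each $s\in\Gamma''$, the ambiguous set of Lemma 8 contains a point with $\psi(\theta)=s$, $p=\pi$ and $q=\kappa s$. Apply mode 3 for $k^2$ steps with the inputs $c$ and $\kappa$. All these points produce the output $(\pi,0)$, and they end with $v=\gamma s/4$. One step of mode 4 and one idle step produce zero output and lead to $\theta=3\gamma s$, with all other components zero. Thus $3\gamma\Gamma''\subset\Gamma(\gamma\ell,M/3)$ is ambiguous, which proves the claim. During these $\tau$ steps, all states and $c,r,a$ are bounded by $4\ell$.

The grid $\Gamma(\delta,3^jk)$ is occupied at time $0$, so $\Gamma(\gamma^j\delta,k)$ is occupied at time $j\tau$. Its ambiguous subset has more than $(k/2+1)^2$ points, and hence a diameter of at least $\gamma^j\delta/2$. This gives (12).

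*Proof for $\Sigma_2$.* We use an isoperimetric argument of the kind known from pursuit games on grids (Berger et al., 2009). The inequality of Loomis and Whitney (1949) states that a finite set $\Theta\subset\mathbb R^d$ satisfies $(\#\Theta)^{d-1}\le\prod_{i=1}^d\#\Theta^{(i)}$, where $\Theta^{(i)}$ is its projection along the $i$th axis. Set

$$
k=\lceil(7m)^{1/d}\rceil,\quad \Lambda=9^{d+1}mk^d,\quad M=\lceil(4\Lambda)^{1/(d-1)}\rceil,\quad R=2^{d+2}M,
$$

and $I=\{0,\dots,\lfloor2R/k\rfloor\}^d$. Note that $2\le k\le M\le R$.

We first describe one round. Let $\Theta\subset[0,2R\epsilon]^d$ be an ambiguous subset of a translate of $\epsilon\mathbb Z^d$ with $\#\Theta\ge M^d$. Apply Lemma 8 with $\rho=k\epsilon$ and $A=\{0,\epsilon\}$. Since $3m/k^d<1/2$, we have $A'=A$. Each cube contains $k^d$ lattice points, so

$$
\#\Theta'\ge\#\Theta-\Lambda\ge\#\Theta-M^{d-1}/4\ge M^d/2 .
$$

By the Loomis–Whitney inequality, there is a coordinate unit vector $b$ such that at least $(\#\Theta')^{1-1/d}\ge M^{d-1}/2$ lines parallel to $b$ meet $\Theta'$.

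Apply mode 3, which outputs $\pi$ at all points. Then apply mode 2 with $a=0$ and this $b$. The set $\Theta'\cup(\Theta'+\epsilon b)$ is now ambiguous. It contains a point outside $\Theta'$ on each of these lines, so it has at least $\#\Theta+M^{d-1}/4$ points. This completes the round.

We say that the scale $\epsilon$ is *occupied* if a translate of $\epsilon\mathbb Z^d$ has an ambiguous subset of at least $M^d$ points in $[0,R\epsilon]^d$. Starting from such a set, $R$ consecutive rounds stay within $[0,2R\epsilon]^d$. They produce at least $RM^{d-1}/4=2^dM^d$ points. One of the $2^d$ classes modulo $2\epsilon\mathbb Z^d$ contains at least $M^d$ of them. Therefore, the scale $2\epsilon$ is occupied after

$$
\tau=R(\#I+k^d+2N+2)
$$

steps. With constants depending only on $d$, we have

$$
k^d=O(m),\qquad M=O(m^{2/(d-1)}),\qquad \#I\le(3R/k)^d=O(M\Lambda/k^d)=O(Mm).
$$

Hence $\tau=O(M^2m+MN)=O(S^\nu)$. During these $\tau$ steps, all states and $c,r,a$ are bounded by $3R\epsilon$.

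The scale $\delta/M$ is occupied at time $0$ by the set $(\delta/M)\{0,\dots,M-1\}^d$. Thus the scale $\epsilon=2^j\delta/M$ is occupied at time $j\tau$. Any $M^d$ points of this lattice have a diameter of at least $(M-1)\epsilon\ge2^j\delta/2$. Since $R/M=2^{d+2}$, this gives (12) with $\gamma=2$. ∎

For $\eta\in(0,1)$, let $\Sigma_i^\eta$ be the system obtained from $\Sigma_i$ by multiplying the right-hand sides of the equations for $x^+$ and $z^+$ by $\eta$. Our main result is the following.

**Theorem 10.** Consider $\Sigma_1$, with $n=10$ and $\nu=1$, or $\Sigma_2$, with even $n\ge6$ and $\nu=(n+4)/(n-4)$. There is a constant $C$, depending only on $n$, such that the following statements hold.

(a) The system $\Sigma_i$ is marginally detectable. If an estimator of size $S$ has gain $G$ on $[0,T]$ at resolution $\delta$, then

$$
G\ \ge\ \frac1C\min\Big\{2^{\,T/(CS^\nu)},\ \frac1\delta\Big\}. \tag{13}
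$$

(b) The system $\Sigma_i^\eta$ is $(62,\eta)$-detectable. Suppose an estimator for it has a size $S$ with

$$
S^\nu\le\frac1{C(1-\eta)} .
$$

Then, for every $\varepsilon>0$, there is an admissible trajectory with $w\equiv0$ and $|\xi_0|\le\varepsilon$ on which $e_t\ge1/C$ at some time $t\ge1/\varepsilon$.

We first compare these bounds with Theorem 6.

- The term $1/\delta$ in (13) cannot be removed, because the estimate $\hat\xi\equiv0$ has gain $1/\delta$.
- For $\Sigma_1$ and $\delta<1/(CG)$, a gain $G$ requires $S\ge T/(C\log_2(CG))$. For $G\ge4K$, Scheme I achieves this gain with $S=O(T/\log G+\log(2/\delta))$. Plain MHE thus attains the optimal worst-case order of size, up to the bits of a single prior.
- Under Assumption 5, Scheme II with $N=\lceil T^{n/(n+1)}\rceil$ has gain $15K$. For $\Sigma_2$, any fixed gain requires $S=\Omega(T^{(n-4)/(n+4)})$ once $\delta<1/(CG)$. The worst-case size in this class is therefore $T^{1-\Theta(1/n)}$, up to logarithms.
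- The coupling is responsible for these sizes. Suppose $x$ is deleted from the equation for $\theta^+$. By (11) without the term $|\Delta x|$, a nominal simulation that is projected onto the unit cube and rounded to accuracy $\delta/T$ then has gain $13$. Its size is $O(\log(2T/\delta))$.
- By (8), a size of $O(1/(1-\eta)+\log(2/\delta))$ makes the error for $\Sigma_1^\eta$ converge exponentially, up to an offset $O(\delta)$. By part (b), no estimator of size at most $1/(C(1-\eta))$ is practically stable with an offset below $1/C$. The order of the known horizon bounds can thus not be improved for all systems by a sharper analysis, or by any arrival cost that takes $O(N)$ bits.

*Proof of Theorem 10.* Let $C=32C_0$, and take $\gamma,\tau$ from Lemma 9.

(a) Detectability is Lemma 7. The initial states $\pm\mathbf 1$ show that $G\ge1/2$, which implies (13) if $C_0\delta>1$.

Otherwise, let $j\ge0$ be the largest integer with $j\tau\le T$ and $C_0\delta\gamma^j\le1$. The trajectory of Lemma 9 is admissible and satisfies $E_{j\tau}\le\delta$. Hence (3) and (12) give $G\ge\gamma^j/8\ge\gamma^{j+1}/32$. By the maximality of $j$,

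$$
\gamma^{j+1}\ge\min\{2^{T/\tau},\ 1/(C_0\delta)\}.
$$

Together with $\tau\le C_0S^\nu$, this proves (13).

(b) Both systems are positively homogeneous in $(\xi,w,c,r,a)$. Therefore, multiplying $\xi_t,w_t,y_t,c_t,r_t,a_t$ by $\eta^t$ is a bijection from the trajectories of $\Sigma_i$ to those of $\Sigma_i^\eta$, where $c,r,a$ range over all nonnegative values. Under this bijection, Lemma 7 yields (4) with $K=62$ and rate $\eta$.

An estimator for $\Sigma_i^\eta$ defines an estimator of the same size for $\Sigma_i$: scale the data in the window in this way, and divide the estimate at time $t$ by $\eta^t$.

The assumption on $S$ gives $(1-\eta)\tau\le1/4$. Hence $\eta^\tau\ge3/4$ and $\vartheta:=\gamma\eta^\tau\ge3/2$. Apply Lemma 9 to the new estimator with $\delta=\vartheta^{-j}/C_0$. On the corresponding trajectory of $\Sigma_i^\eta$, the states and $c,r,a$ are bounded by $C_0\delta\vartheta^{t/\tau}\le1$ for $t\le j\tau$. This trajectory is therefore admissible, and

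$$
e_{j\tau}\ge\delta\vartheta^j/4=1/(4C_0)\ge 1/C .
$$

For sufficiently large $j$, we have $\delta\le\varepsilon$ and $j\tau\ge1/\varepsilon$. ∎

**Remark 11.** Theorem 10 is a worst-case statement. The inputs depend on the estimator, the systems are nonsmooth, and the constants are not optimized. A particular plant may well admit a short horizon. We leave open the corresponding bounds for analytic systems and for randomized estimators that may fail with small probability, as well as the exact exponent under Assumption 5.

## Appendix A. Proof of Lemma 7

*System $\Sigma_1$.* Fix $t$, and let $\Omega=\sum_{j<t}|\Delta w_j|$ and $Y=\sum_{j<t}|\Delta y_j|$. Let $t_1<t_2<\dots$ be the times before $t$ at which mode 4 is used. By (11) and the equation for $x^+$,

$$
|\Delta\xi_t|\le|\Delta\xi_0|+\Omega+\sum_{j\le t}|\Delta x_j|\le2|\Delta\xi_0|+2\Omega+12\sum_i|\Delta v_{t_i}|. \tag{A.1}
$$

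If mode 4 is never used, we are done. Otherwise, the same inequality at time $t_1$ has an empty last sum, so $|\Delta v_{t_1}|\le2|\Delta\xi_0|+2\Omega$.

For all $j>t_1$, we have $|\Delta q_j|\le|\Delta p_j|$. Indeed, modes 1 and 4 set $\Delta q$ to zero, and mode 3 changes neither $p$ nor $q$. Mode 2 keeps $p$ and gives $|\Delta q^+|\le\max\{|\Delta q|,|\Delta p|\}$.

Whenever mode 3 is used after $t_1$, the two components of the output therefore yield

$$
\kappa|\Delta\psi(\theta)|\le|\Delta q|+|\Delta y|+|\Delta w|\le2|\Delta y|+2|\Delta w| .
$$

Thus each step after $t_1$ increases $|\Delta v|$ by at most $2|\Delta y|+3|\Delta w|$. Mode 4 resets it to at most $|\Delta w|$. Consequently, $\sum_{i\ge2}|\Delta v_{t_i}|\le2Y+3\Omega$, and (A.1) becomes

$$
|\Delta\xi_t|\le26|\Delta\xi_0|+62\,\Omega+24\,Y .
$$

*System $\Sigma_2$.* Let $U_1=\max\{|\Delta\theta|,|\Delta p|\}$, $U_2=(|\Delta q|-|\Delta p|)_+$ and $U=U_1+U_2+|\Delta x|$. Then $|\Delta\xi|\le U\le3|\Delta\xi|$. In every mode, $U_1^+\le U_1+|\Delta x|+|\Delta w|$.

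In modes 1 and 2, we have $U_2^+\le U_2+2|\Delta w|$ and $|\Delta x^+|\le|\Delta w|$. In mode 3, we have $U_2^+\le|\Delta w|$ and

$$
|\Delta x^+|\le U_2+|\Delta p|+|\Delta w|\le U_2+|\Delta y|+2|\Delta w| .
$$

In all cases, $U^+\le U+|\Delta y|+4|\Delta w|$. Summation gives (4) with $K=4$ and $\eta=1$. ∎

## Appendix B. Proof of Lemma 8

Let $P=(\rho/k)\{0,\dots,k-1\}^d$. We use only modes 1 and 2. Hence $x$ (and $v$) remain zero, $\theta$ is constant, and the output vanishes. The configuration of the estimator thus depends only on the inputs applied from time $t$ on.

*Step 1: writing the address.* Given a table $\alpha:I\to P\cup\{*\}$, apply one step of mode 1 for each $i\in I$, in a fixed order. In this step, $c$ is the center of $Q_i$, $r=\rho/2$, and $a=\alpha(i)$, with $a=0$ if $\alpha(i)=*$. Then apply $N$ idle steps. The final window is the same for all tables, and the final register is a function of $\alpha$.

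Let $\mathcal E_{i,\pi}$ be the set of tables with $\alpha(i)=\pi$ and $\alpha(i')=*$ for all $i'\in I$ with $|i'-i|=1$. If $\theta\in Q_i$ and $\alpha\in\mathcal E_{i,\pi}$, the procedure ends with $p=\pi$ and $q=0$. To see this, note that $\varphi(\theta)=\pi$ in the step for $i$, while $a=0$ in the steps for its neighbors. In all other steps, $|\theta-c|\ge3\rho/2$, so that $\varphi(\theta)\le0$.

Draw the entries of $\alpha$ independently. Each takes any given value in $P$ with probability $3^{-d}k^{-d}$, and the value $*$ otherwise. Then

$$
\Pr(\mathcal E_{i,\pi})\ge3^{-d}k^{-d}(1-3^{-d})^{3^d-1}\ge3^{-d-1}k^{-d}.
$$

Some register value is produced by a set $\mathcal G$ of tables with $\Pr(\mathcal G)\ge2^{-m}$. Call a pair $(i,\pi)$ *missing* if $\mathcal E_{i,\pi}\cap\mathcal G=\emptyset$, and let $n_i$ be the number of missing pairs with first entry $i$.

For fixed $i$, the events $\mathcal E_{i,\pi}$ are disjoint. For different $i$ in one residue class modulo $3\mathbb Z^d$, they depend on disjoint sets of entries. Taking the product over such a class gives

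$$
2^{-m}\le\prod_i\big(1-3^{-d-1}k^{-d}n_i\big)\le\exp\Big(-3^{-d-1}k^{-d}\sum_in_i\Big).
$$

Each of the $3^d$ classes therefore contributes at most $3^{d+1}k^dm$ missing pairs. It follows that fewer than $k^d/3$ addresses $\pi$ are missing for more than $9^{d+1}m$ indices $i$.

*Step 2: writing the entry.* Continue from the configuration common to all tables in $\mathcal G$. Given a table $\beta:P\to A$, apply one step of mode 2 for each $\pi\in P$, in a fixed order. In this step, $c=\pi$, $r=0$, and $a=\beta(\pi)$, or $a=\beta(\pi)\mathbf 1$ for $\Sigma_2$. Then apply $N$ idle steps.

Distinct points of $P$ are at least $\rho/k$ apart, and $A\subset[0,\rho/k]^{\dim q}$. Hence the procedure ends with $q=\beta(p)$ whenever $p\in P$.

Some register value is produced by a set $\mathcal B$ that contains at least a fraction $2^{-m}$ of all tables $\beta$. Let $A_\pi=\{\beta(\pi):\beta\in\mathcal B\}$. Since $\mathcal B\subset\prod_\pi A_\pi$,

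$$
2^{-m}\le\prod_{\pi\in P}\frac{\#A_\pi}{\#A}\le\exp\Big(-\sum_{\pi\in P}\Big(1-\frac{\#A_\pi}{\#A}\Big)\Big).
$$

Thus fewer than $k^d/3$ addresses satisfy $\#A_\pi<(1-3m/k^d)\,\#A$.

*Step 3: conclusion.* Choose $\pi\in P$ outside both exceptional sets. Let $A'=A_\pi$, and obtain $\Theta'$ from $\Theta$ by deleting the cubes $Q_i$ for which $(i,\pi)$ is missing.

For any $\theta\in\Theta'\cap Q_i$ and any $q\in A'$, there are tables $\alpha\in\mathcal G\cap\mathcal E_{i,\pi}$ and $\beta\in\mathcal B$ with $\beta(\pi)=q$. Their inputs drive the system to $(\theta,\pi,q)$. They drive the estimator to a configuration that is the same for all these choices. The number of steps and the stated bounds follow from the construction. ∎
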